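# How good is Newton's method for linear inequalities when the rows are well scaled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a scaling of the rows can speed up Newton's method on the squared violations of $m$ consistent linear inequalities in $n$ unknowns. At a singular Hessian the shortest least squares direction is used.

For each starting point off the $m$ hyperplanes, some scaling meets a prescribed tolerance in $n$ steps and gives an exact solution in $2n$ steps. This holds for exact line search and for the longer steps allowed by Goldstein's test. The first bound is best possible.

For integer data of length $L$, a single scaling makes every run with Goldstein's test end in $L^{O(\log m)}$ steps, from every starting point with a nonsingular Hessian. If the system has a strict solution, rescaling during the run and slightly relaxing the test makes the number of steps from the origin polynomial in $L$.

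---

Goldstein (1988) proposed solving $Ax\le b$ by applying a damped Newton method to the sum of the squared violations. On a Klee–Minty problem of Blair, which cost a simplex code over 2000 iterations, his method averaged about 8 Newton steps from random starting points. He proved finite termination, but his estimate of the cost grows with the condition number, and the problem is very badly conditioned.

One detail of the experiment is mentioned only in passing: the rows were scaled first. The printed output shows a consequence. The twelve nonzero residuals at the solution all equal $-457763664$. Scaling the rows leaves the solution set alone but changes the Newton directions and the step lengths. We therefore ask: **does every consistent system have a scaling of its rows that makes Newton's method fast?** This is a counterpart, for Newton's method, of asking whether short simplex paths exist.

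Finite termination of methods of this kind was also proved by Han (1980), Bramley and Winnicka (1996), Pınar (1998) and Mangasarian (2002). The standard estimate for damped Newton methods on smooth strongly convex functions is quadratic in the condition number; see Shea and Schmidt (2024). Best scalings have been studied for the condition measures of interior point methods, by Dadush, Huiberts, Natura and Végh (2020) and by E.-Nagy and Végh (2026). We know of no earlier bound for Newton's method on the squared violations under its best scaling.

We give three answers. In Theorem 2.0 the scaling may depend on the starting point, and the number of steps depends only on $n$. The data may be real and degenerate. The argument about faces follows the idea behind the short pivot sequences of Fukuda and Terlaky (1999). The difficulty here is that no step can be chosen, since one vector of weights, fixed in advance, must control the whole run.

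In Theorem 4.0 one scaling serves all starting points. It makes the nonzero slacks at a solution equal, as in Dikin (1967) and as happened in Goldstein's example. The cost per halving of the residual is then at most $(\log 4Q)^{O(\log m)}$, where $Q$ is the condition number. The proof uses both sides of Goldstein's test.

Both scalings are defined from the solution set. Algorithm 5.0 needs no such knowledge, but it assumes that a strict solution exists. It borrows the doubling device of Chubanov (2015) and a nonmonotone tolerance of the kind used by Li and Fukushima (2000).

Arithmetic is exact throughout, and we count Newton steps rather than bit operations.

**ALGORITHM 1.0** Let $A$ be an $m$ by $n$ matrix of rank $n$, with nonzero rows $a_i$ and $m\ge2$. Write $[\cdot,\cdot]$ for the inner product and $v_+$ for the positive part of $v$. Set $R(x)=Ax-b$, and assume that $P=\{x:R(x)\le0\}$ is not empty.

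A *scaling* is a vector $w>0$. Given $w$, set
$$B=\operatorname{diag}(w)A,\qquad r_i(x)=w_iR_i(x),\qquad \rho(x)=\|r(x)_+\|,\qquad F=\rho^2/2 .$$
The *active* rows at $x$ form the set $I=I(x)=\{i:R_i(x)\ge0\}$.

If $x\in P$, stop. Otherwise let $d$ be the shortest vector minimizing $\|r_I(x+d)\|$, and replace $x$ by $x+\gamma d$.

The vector $-B_Id$ is the orthogonal projection of $r_I(x)$ on the range of $B_I$. Call its norm $\lambda$. Then $0<\lambda\le\rho$ and $[\nabla F(x),d]=-\lambda^2$. The quotient
$$g(\gamma)=\frac{F(x)-F(x+\gamma d)}{\gamma\lambda^2}$$
is continuous and nonincreasing. It tends to 1 at 0 and is eventually below $1/4$. We consider three rules for $\gamma$.

- **Rule G.** Take any $\gamma$ with $1/4\le g(\gamma)\le3/4$, and take $\gamma=1$ whenever it qualifies.
- **Rule G\*.** As in rule G, but require $g(\gamma)\le1/2$ when $\gamma<1$.
- **Rule E.** Take the least $\gamma$ that minimizes $F(x+\gamma d)$.

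Where the violated rows have rank $n$ and no residual vanishes, rule G gives Goldstein's step. At a singular Hessian he moves in its null space. We use Han's shortest direction instead, and our results concern this version.

Two constants of the scaled system are needed. Let $\chi\ge1$ be the least number such that $\|Bh\|\le\chi\|B_Ih\|$ for every set $I$ of rows and every $h$ in their span. Then $\chi^2\le Q$, where $Q$ is the largest eigenvalue of $B^TB$ divided by the least positive eigenvalue of any $B_I^TB_I$. Let $\sigma$ be the least positive number of the form $\min_x\|r_I(x)\|$, with $\sigma=\infty$ if there is none.

Let $N=N(\gamma)$ be the norm of the positive residuals $r_j(x+\gamma d)$ with $j\notin I(x)$. Expanding the active squares gives
$$F(x)-F(x+\gamma d)\ \ge\ \gamma\lambda^2\Bigl(1-\frac\gamma2\Bigr)-\frac{N^2}{2}, \tag{1}$$
with equality if no active residual becomes negative. The inactive residuals start below zero, so
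$$N\le\gamma\|Bd\|\le\chi\gamma\lambda. \tag{2}$$

Call $x$ *regular* if the equations $R_i=0$, $i\in I(x)$, have a common solution. Every point with $\rho(x)<\sigma$ is regular.

**LEMMA 1.1**

(a) Under rule E or G\*, there cannot be $n+1$ consecutive regular iterates outside $P$.

(b) There is a $\tau_0>0$, depending only on $A$ and $b$, such that for every scaling, rules E and G\* stop within $n$ steps from any point with $\|R(x)_+\|<\tau_0$.

(c) Rule G stops within $m(2+\log_2\chi)$ steps from any point with $\rho(x)<\sigma$.

**PROOF** At a regular point, $x+d$ is the projection of $x$ on the flat $R_I=0$, whatever the scaling. Hence $\lambda=\rho$ and $R_I(x+\gamma d)=(1-\gamma)R_I(x)$. For $\gamma\le1$,
$$g(\gamma)=1-\frac\gamma2-\frac{N^2}{2\gamma\rho^2}. \tag{3}$$
Thus $g(1)\le1/2$. Also $F(x+\gamma d)$ is nondecreasing for $\gamma\ge1$. So all three rules take $\gamma\le1$, and no active row is lost. If $x+d\in P$, they take $\gamma=1$ and stop.

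(a) Suppose the next point $x'$ is outside $P$. Then $N>0$. This is clear if $\gamma=1$. If $\gamma<1$ and $N=0$, then $g(\gamma)>1/2$ and $F$ is still decreasing along the ray, so neither rule would choose $\gamma$.

Thus some row has $R_j(x)<0<R_j(x')$. Suppose $x'$ is regular and $a_j$ is in the span of the rows of $I(x)$. Then $R_j$ is a linear combination of the $R_i$, $i\in I(x)$. This gives $R_j(x')=(1-\gamma)R_j(x)\le0$, a contradiction. The rank of the active rows therefore rises at each step, and it starts at 1 or more.

(b) Let $\chi_1,\sigma_1$ be the constants for unit weights. A point with $\|R_+\|<\sigma_1$ is regular, and a step from it multiplies $\|R_+\|$ by at most $1+\chi_1$. Take $\tau_0=\min(1,\sigma_1)(1+\chi_1)^{-n}$ and apply (a).

(c) Since $\rho$ decreases, all iterates are regular. Their active sets increase, so at most $m$ different ones occur. Let $x^0,\dots,x^k$, with $k\ge1$, be consecutive iterates outside $P$ having the same active set. They have the same projection $z$.

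The $k$ steps between them have $N=0$, so $1/2\le\gamma<1$ by (3). The unit step was refused at $x^0$, so $\rho(z)>\rho(x^0)/\sqrt2$. By (2),
$$\rho(z)\le\chi\rho(x^k)\le\chi2^{-k}\rho(x^0).$$
Hence $k+1\le2+\log_2\chi$. ∎

**THEOREM 2.0** Assume that $P$ is not empty and that $R_i(x_0)\ne0$ for every $i$. Let $\tau>0$. There is a scaling, depending on $A,b,x_0$ and $\tau$, with the following property. Every run from $x_0$ under rule E or G\* reaches a point with $\|R(x)_+\|<\tau$ in at most $n$ steps, and a point of $P$ in at most $2n$ steps.

The tolerance here is measured on the original, unscaled residuals.

**PROOF** We may assume that $x_0\notin P$ and $\tau\le\tau_0$. By Lemma 1.1(b), only the first assertion needs proof. We build a path that collects the equations of a face of $P$, and then choose weights that make the algorithm follow it.

*(i) Faces.* Call a set $W$ of rows *facial* if its rows are independent and all the $R_j$, $j\in W$, vanish at some common point of $P$. Subsets of facial sets are facial. A row $j\notin W$ is *eligible* for $W$ if $W\cup\{j\}$ is facial.

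If $W$ is facial, $R_W(z)=0$ and $z\notin P$, then $z$ violates a row eligible for $W$. To see this, start at a point of $P$ where $R_W=0$ and move toward $z$. Let $c$ be the last point in $P$. Some row has $R_j(c)=0<R_j(z)$. Since $R_j$ is not constant on the flat $R_W=0$, the row $a_j$ is independent of those of $W$. So $j$ is eligible.

*(ii) Light rows.* Let $W\subset I$, with the rows of $W$ independent. Fix positive weights on $W$, and give weight $\epsilon$ to the rows of $I'=I\setminus W$. Then the direction computed from $I$ satisfies
$$d=D_{W,I}(x)+O(\epsilon^2) \tag{4}$$
uniformly on bounded sets. Here $D_{W,I}$ is an affine map that does not depend on the weights of $W$, and $R_W(x+D_{W,I}(x))=0$.

This is the method of weighting (Lawson and Hanson 1974). Indeed, $d$ lies in the row space of $A_I$ and solves
$$A_W^Ty+A_{I'}^TR_{I'}(x+d)=0,\qquad R_j(x+d)=\epsilon^2w_j^{-2}y_j\quad(j\in W).$$
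At $\epsilon=0$ the homogeneous system gives $A_Wd=0$, then $A_{I'}d=0$, then $d=0$ and $y=0$. The system is therefore nonsingular at $\epsilon=0$, which proves (4).

*(iii) The path.* We use polynomials of degree at most one in each of the variables $t_0,t_1,\dots$. Compare two monomials at the first variable in which they differ, and call the one lacking that variable the larger. The *leading sign* of a nonzero polynomial is the sign of the coefficient of its largest monomial. For small $\eta>0$, a polynomial in $t_0,\dots,t_{K-1}$ has its leading sign throughout the region
$$0<t_i\le\eta\,t_{i+1}\cdots t_{K-1},\qquad 0\le i<K. \tag{5}$$
This is because a smaller monomial is there at most $\eta$ times a larger one.

We define vector polynomials $X_k(t_0,\dots,t_{k-1})$ and facial sets $W_k$. Put $\bar x_k=X_k(0)$. Let $I_k$ be the set of rows for which $R_i(X_k)$ has positive leading sign. We maintain two properties.

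(A) No $R_i(X_k)$ is the zero polynomial, and $W_k\subset I_k$.

(B) Every row eligible for $W_k$ has $R_j(\bar x_k)<0$.

Take $X_0=x_0$, and let $W_0$ be a maximal facial subset of $I(x_0)$. It is not empty, by (i) applied to the empty set. Properties (A) and (B) hold.

Given $X_k$ and $W_k$, put $D_k=D_{W_k,I_k}$ and $\bar z_k=\bar x_k+D_k(\bar x_k)$. If $\bar z_k\in P$, set $K=k$ and stop.

Otherwise, by (i) and (B), there is a first $\bar\gamma_k\in(0,1)$ at which an eligible residual vanishes at $\bar x_k+\bar\gamma_kD_k(\bar x_k)$. Let $U_k$ be the set of eligible rows that vanish there. Let $W_{k+1}$ be a maximal facial set between $W_k$ and $W_k\cup U_k$. Put
$$X_{k+1}=X_k+(\bar\gamma_k+t_k)D_k(X_k).$$

We check (A). Setting $t_k=-\bar\gamma_k$ shows that no residual is the zero polynomial. For $j\in W_k$,
$$R_j(X_{k+1})=(1-\bar\gamma_k-t_k)R_j(X_k),$$
which has positive leading sign. For $j\in U_k$ the constant term vanishes. The next monomial in order is $t_k$, and its coefficient $[a_j,D_k(\bar x_k)]$ is positive.

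For (B), a row eligible for $W_{k+1}$ was eligible for $W_k$, and by maximality it is not in $U_k$. So it is still negative at $\bar x_{k+1}$.

The set $W_k$ has at least $k+1$ independent rows. Hence the construction stops with $K\le n-1$.

*(iv) The weights.* Give weight 1 to $W_0$, weight $M_k\ge1$ to $W_{k+1}\setminus W_k$, and weight $\epsilon\le1$ to all other rows. The rows of $W_K\setminus W_k$ are eligible for $W_k$. By (B), every row of $I_k\setminus W_k$ therefore has weight $\epsilon$.

Choose $\eta\in(0,1)$ so that all the leading signs are valid on (5) and $\eta\le(1-\bar\gamma_k)/2$ for all $k<K$. Reduce $\eta$ so that the following also hold for $t\in[0,\eta]^K$:

- The rows of $W_K\setminus W_{k+1}$ are strictly satisfied at $X_k+\gamma D_k(X_k)$ for $0\le\gamma\le\bar\gamma_k+\eta$.
- $\|R(X_K+D_K(X_K))_+\|\le\tau/2$.

Let $\Phi_0=\frac12\|R_{W_0}(x_0)\|^2$. Let $\mathcal J$ be the interval from $\Phi_0\prod_{k<K}\bigl((1-\bar\gamma_k)/2\bigr)^2$ to $\Phi_0+1$. For $\Phi\in\mathcal J$ put
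$$\psi_k(\gamma)=(1-\gamma)^2\Phi+\tfrac12M_k^2\sum_{j\in W_{k+1}\setminus W_k}R_j\bigl(X_k+\gamma D_k(X_k)\bigr)_+^2 .$$
At $t=0$ the second term is $c_kM_k^2(\gamma-\bar\gamma_k)_+^2$, where $c_k>0$ does not depend on the weights. We want numbers $0<\alpha_k<\beta_k$ such that
$$\psi_k(\bar\gamma_k+\beta_k)>\psi_k(0),\qquad \psi_k'(\bar\gamma_k+\alpha_k)<0,\qquad \frac{\psi_k(0)-\psi_k(\bar\gamma_k+\alpha_k)}{-(\bar\gamma_k+\alpha_k)\,\psi_k'(0)}>\frac12 . \tag{6}$$

Make the following choices for $k=K-1,\dots,0$, in that order.

1. Take $\beta_k\le\eta\,\alpha_{k+1}\cdots\alpha_{K-1}$, with $\beta_k\le\zeta_l$ for all $l>k$.
2. Take $M_k$ with $c_kM_k^2\beta_k^2>\Phi_0+1$. This gives the first inequality at $t=0$.
3. Take $\alpha_k$ so small that the other two hold at $t=0$ for all $\Phi\in\mathcal J$. This is possible because their left sides at $\alpha_k=0$ are $-2(1-\bar\gamma_k)\Phi$ and $1-\bar\gamma_k/2$.
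4. Take $\zeta_k>0$ so that (6) holds for all $\Phi\in\mathcal J$ and all $t_0,\dots,t_{k-1}\in[0,\zeta_k]$.

Finally take $\epsilon$ small. The constants in the $O$ terms below depend on the preceding choices but not on the run.

We claim that for $k\le K$ every run has
$$x_k=X_k(t)+O(\epsilon^2),\qquad\text{where } t_i=\gamma_i-\bar\gamma_i\in[\alpha_i,\beta_i]\text{ for } i<k.$$
Assume this for some $k<K$. The box $\prod[\alpha_i,\beta_i]$ is a compact subset of (5), so $I(x_k)=I_k$. By (4), the direction is $d=D_k(X_k(t))+O(\epsilon^2)$.

Put $\Phi=\frac12\|r_{W_k}(X_k(t))\|^2$. Then $\Phi\in\mathcal J$: the rows of $W_0$ give the lower bound, and $F(x_k)\le F(x_0)$ gives the upper bound. On $[0,\bar\gamma_k+\beta_k]$, the function $F(x_k+\gamma d)$ and its derivative differ from $\psi_k$ and $\psi_k'$ by $O(\epsilon^2)$.

By compactness, (6) holds with a uniform margin. It therefore holds for $F(x_k+\gamma d)$ as well. This function is convex, so (6) forces
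$$\bar\gamma_k+\alpha_k<\gamma_k<\bar\gamma_k+\beta_k$$
under either rule. The claim follows for $k+1$.

*(v) The last step.* As above, $I(x_K)=I_K$, and the point $z=x_K+d$ equals $X_K+D_K(X_K)+O(\epsilon^2)$. Its residuals on $W_K$ are $O(\epsilon^2)$. All other rows have weight $\epsilon$. Hence
$$\rho(z)\le\epsilon\tau/2+O(\epsilon^2).$$
Also $F(x_K)=\Phi+O(\epsilon^2)$ and $\lambda^2=2\Phi+O(\epsilon^2)$, with $\Phi\in\mathcal J$. So $g(1)\to1/2$ as $\epsilon\to0$, and rule G\* accepts $z$. Rule E gives a value of $\rho$ that is no larger. Every weight is at least $\epsilon$, so
$$\|R(x_{K+1})_+\|\le\rho(z)/\epsilon<\tau .$$
Since $K+1\le n$, the proof is complete. ∎

**REMARK 2.1** The number $n$ cannot be lowered. In coordinates $\xi_1,\dots,\xi_n$ take
$$R_1=n-\xi_1,\qquad R_i=\xi_{i-1}-\xi_i-1\quad(2\le i\le n),$$
and start at 0. If $\xi_{k+1}=\dots=\xi_n=0$, the rows after row $k+1$ are inactive. The direction lies in the span of the active rows, so it leaves $\xi_{k+2},\dots,\xi_n$ unchanged.

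Thus $\xi_n=0$ during the first $n-1$ steps, for every scaling and all step lengths. At these points $\sum R_i=1$, so $\|R_+\|\ge n^{-1/2}$. For exact solution, the worst case under the best scaling therefore lies between $n$ and $2n$ steps.

**REMARK 2.2** No bound in terms of $n$ holds for all scalings under rule G\*. Take $n=1$, the inequalities $x\le C^i$ with weights $C^i$ for $1\le i\le m$, and $x_0=C^{m+1}$. With rows $1,\dots,k$ active and $k\ge2$, the Newton point is
$$\sum_{i\le k}C^{3i}\Big/\sum_{i\le k}C^{2i}.$$
This is less than $C^k$ and asymptotic to it as $C\to\infty$. At each step $g(1)\to1/2$. For large $C$ the run drops one row at a time and takes $m$ steps.

We turn to scalings that do not depend on the starting point. Progress can be slow because $\lambda/\rho$ is small or because $\gamma$ is small. The next lemma limits the second cause. Under Goldstein's test, a very short step creates a violation of the order of the square root of its length, and only much longer steps can remove it.

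**LEMMA 3.0** Use rule G, and assume that $\lambda\ge\rho/\kappa$ at each iterate. Put $q=\lceil\log_2\log_2(2\chi^2)\rceil$. Then $\rho$ is halved within
$$65\,m^2\kappa^2\binom{m+q}{q}\quad\text{steps.}$$

**PROOF** Multiply the weights by a common factor so that $\rho=1$ at the start. Consider the steps taken from points with $\rho>1/2$. At these points $\lambda>1/(2\kappa)$.

Call $\ell=\gamma\lambda$ the *length* of a step. A step changes each active residual by at most $\ell$. It lowers $F$ by at least $\ell\lambda/4\ge\ell/(8\kappa)$. So the total length is at most $4\kappa$.

Put $\Gamma=8m^2\kappa$. A *block* is a string of consecutive steps whose total length $\Lambda$ satisfies $\Gamma\Lambda\le1/2$. Call $\Gamma\Lambda$ its *size*. Each step in a block has $\gamma<1/4$. By (1) and $g\le3/4$,
$$N^2\ge\gamma\lambda^2(1/2-\gamma)\ge\ell/(8\kappa).$$
Together with (2), this gives $\ell\ge1/(8\kappa\chi^2)$. Thus a nonempty block has size at least $\chi^{-2}$. Moreover, some row that was inactive before the step has $r_j\ge\sqrt{\ell/(8m\kappa)}$ after it. Label the step with such a row.

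A label can be used again only after its row has become inactive. So if a step of length $\ell$ is followed by another with the same label, the steps strictly between them have total length at least $\sqrt{\ell/(8m\kappa)}$.

Fix a label, and sum over all its occurrences in the block except the last. The gaps between successive occurrences are disjoint, so $\sum\sqrt\ell\le\Lambda\sqrt{8m\kappa}$. Hence $\sum\ell\le8m\kappa\Lambda^2$.

Now delete the last occurrence of each label. The remaining steps have total length at most $\Gamma\Lambda^2$. A block of size $u$ has thus been cut into blocks of size at most $u^2$. If it had $\mu$ labels, there are $\mu$ new blocks, possibly empty, one before each deleted step. In order, they use at most $\mu,\mu-1,\dots,1$ labels.

After $q$ rounds of deletion every size is at most $2^{-2^q}<\chi^{-2}$, so no steps remain. Let $\nu(\mu,j)$ be the greatest number of steps in a block that has at most $\mu$ labels and is exhausted by $j$ rounds. Then
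$$\nu(\mu,0)=0,\qquad \nu(\mu,j)\le\sum_{i=1}^{\mu}\bigl(1+\nu(i,j-1)\bigr).$$
By induction, $\nu(\mu,j)\le\binom{\mu+j}{j}-1$.

Finally, divide the run into groups, each consisting of a maximal block and the step after it, if there is one. Every group but the last has length greater than $1/(2\Gamma)$. There are therefore at most $8\kappa\Gamma+1\le65m^2\kappa^2$ groups, each with at most $\binom{m+q}{q}$ steps. ∎

**THEOREM 4.0**

(a) Assume that at some point $c$ the scaled slacks $s_i=-r_i(c)$ are all positive, with $\max s_i\le S\min s_i$. Then every run under rule G, from any $x_0$, reaches $P$ in at most
$$65\,S^2m^3\binom{m+q}{q}\Bigl(1+\log_2^+\frac{\rho(x_0)}{\sigma}\Bigr)+m(2+\log_2\chi)\quad\text{steps.} \tag{7}$$

(b) Every consistent system has a scaling, independent of $x_0$, for which (7) holds with $S=3$. The solution set need not have an interior.

Here $\rho,\chi,\sigma$ and $q$ belong to the scaled system.

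**PROOF** By Lemmas 3.0 and 1.1(c), it suffices to show that $\lambda\ge\rho/(S\sqrt m)$ outside $P$. Since $\lambda$ is the norm of a projection,
$$[r_I,B_Ih]\le\lambda\|B_Ih\|\quad\text{for all }h. \tag{8}$$

(a) Take $h=x-c$, so that $B_Ih=r_I+s_I$. Then
$$\rho^2+[r_I,s_I]\le\lambda(\rho+\sqrt m\,\max s_i).$$
As $\lambda\le\rho$, we obtain
$$[r_I,s_I]\le\lambda\sqrt m\,\max s_i . \tag{9}$$
The left side is at least $\rho\min s_i$, which proves (a).

(b) Take $c$ in the relative interior of $P$. The rows that vanish at $c$ form a set $Z$, and they vanish on all of $P$. Let $Z'$ be the set of the other rows. Put $w_i=1/|R_i(c)|$ on $Z'$, and put $w_i=M$ on $Z$, with $M$ to be chosen.

If $A_Zv\le0$, then $c+tv\in P$ for small $t>0$, and so $A_Zv=0$. By compactness there is a constant $C$ such that $\|v\|\le C\|(A_Zv)_+\|$ on the row space $V$ of $A_Z$.

Write $x-c=u+v$, with $A_Zu=0$ and $v\in V$. Then $r_Z(x)=MA_Zv$, so $\|v\|\le C\rho/M$. Choose $M\ge10C\|B_{Z'}\|$. Then $\|B_{Z'}v\|\le\rho/10$ for every $x$.

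Suppose the rows of $Z$ contribute at least half of $\rho^2$. For $h=v$ we have
$$[r_I,B_Ih]\ge0.4\rho^2,\qquad\|B_Ih\|\le1.1\rho .$$
Otherwise the rows of $Z'$ contribute at least half. Take $h=u$. Then $B_Zu=0$ and $B_{Z'}u=r_{Z'}+\mathbf 1-B_{Z'}v$, so
$$[r_I,B_Ih]\ge0.4\rho^2+0.7\rho,\qquad\|B_Ih\|\le1.1\rho+\sqrt m .$$
In both cases (8) gives $\lambda\ge\rho/(3\sqrt m)$. ∎

**COROLLARY 4.1** Let a consistent system have integer data of total binary length $L$. It has a scaling for which rule G stops in $L^{O(\log m)}$ steps from every point where the active rows have rank $n$. From an arbitrary $x_0$, the same bound holds with an extra factor $\log(2+\|x_0\|)$.

**PROOF** We use the standard fact that rational linear systems, including systems with strict inequalities, have solutions of polynomial length when solvable. The same holds for vertices of rational polyhedra and for inverses of rational matrices (Schrijver 1986, Chapters 3 and 10).

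Thus $c$ can be chosen with length $L^{O(1)}$. The polyhedron $\{v\in V:A_Zv\le\mathbf 1\}$ is bounded, and its vertices give a constant $C\le2^{L^{O(1)}}$. So the weights can be chosen rational with length $L^{O(1)}$. It follows that $\chi$ and $1/\sigma$ are at most $2^{L^{O(1)}}$. Hence $q=O(\log L)$, and
$$\binom{m+q}{q}\le(m+1)^q=L^{O(\log m)} .$$
Formula (7) gives the assertion for arbitrary $x_0$.

Suppose the active rows at $x_0$ have rank $n$. Let $z=x_0+d$ and $s=-r(c)$, so that $\|s\|\le\sqrt m$. The vector $B_I(z-c)$ is the projection of $s_I$ on the range of $B_I$. Therefore
$$\rho(z)\le\|B(z-c)\|\le\chi\sqrt m,\qquad \rho(x_0)^2-m\le\lambda^2\le\rho(x_0)^2 .$$
If $\rho(x_0)\ge2\chi\sqrt m$, these give $3/8\le g(1)\le2/3$, and the unit step is taken. In either case $\rho(x_1)\le2\chi\sqrt m$. Apply (7) from $x_1$. ∎

Inequality (9) also tells us which row to rescale when $\lambda/\rho$ is small.

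**ALGORITHM 5.0** Start with unit weights. Before each step, test whether $\lambda\ge\rho/(2m)$. If not, double the weight of a row with the largest $r_j$, recompute $d$, and test again. When the test succeeds, take a step by rule G or by the following rule.

- **Rule T.** Use rule G\* with $g$ replaced by
$$g_\theta(\gamma)=\frac{(1+\theta)F(x)-F(x+\gamma d)}{\gamma\lambda^2},\qquad\theta=2^{-14}m^{-5}.$$

The function $g_\theta$ decreases continuously from $+\infty$ to below $1/4$, so such a step exists.

**CLAIM 5.1** Assume that $Ac<b$ for some $c$, which need not be known. Let $S$ be the ratio of the largest slack at $c$ to the smallest. Let $S,\chi,\sigma$ and $\rho(x_0)$ refer to the unit weights, and put
$$J=3m\log_2S+2+\log_2^+\bigl(\rho(x_0)/\sigma\bigr).$$
Algorithm 5.0 makes at most $m\log_2S$ doublings and reaches $P$.

(a) Under rule G it takes at most $260\,m^4\binom{m+q}{q}J+m\bigl(2+\log_2(S\chi)\bigr)$ steps, where now $q=\lceil\log_2\log_2(2S^2\chi^2)\rceil$.

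(b) Under rule T it takes at most $2^{14}m^5J+n$ steps.

In particular, for strictly solvable integer systems and $x_0=0$, rule T solves a number of least squares problems that is polynomial in $L$.

**PROOF** Let $s$ be the current scaled slacks at $c$. When row $j$ is doubled, $r_j\ge\rho/\sqrt m$ and $\lambda<\rho/(2m)$. By (9), $s_j<\frac12\max s_i$. So the largest scaled slack never changes. Each weight is therefore at most $S$, and there are at most $m\log_2S$ doublings. The two constants of the current scaling remain at most $S\chi$ and at least $\sigma$, respectively.

Until $\rho<\sigma/2$, divide the run into stretches. A stretch ends when $\rho$ has been halved or when a weight is doubled. Under rule G, Lemma 3.0 with $\kappa=2m$ bounds the number of steps in a stretch.

Under rule T, a stretch has at most $1/\theta$ steps. To see this, normalize $\rho=1$ at its start. Its steps are taken from points with $\rho>1/2$ and $\lambda>1/(4m)$. Put $\ell=\gamma\lambda$ as before. The two sides of the test, with (1), give
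$$F(x+\gamma d)\le(1+\theta)F(x)-\ell\lambda/4,\qquad N^2\ge\theta\rho^2+\gamma\lambda^2(1/2-\gamma).$$

Consider $m+1$ consecutive steps that begin with $F\le1/2$. During them $F\le\frac12(1+\theta)^{m+1}\le1$. If one has $\gamma>1/2$, its length exceeds $1/(8m)$. Otherwise each makes an inactive row positive by at least
$$\tfrac12\sqrt{\theta/m}=2^{-8}m^{-3}.$$
Two of the steps do this to the same row, which must become inactive between them. In either case the total length is at least $2^{-8}m^{-3}$.

These $m+1$ steps therefore lower $F$ by at least
$$\frac{2^{-8}m^{-3}}{16m}-(m+1)\theta=4m\theta-(m+1)\theta\ \ge\ (m+1)\theta .$$
The next group again begins with $F\le1/2$. Hence the stretch has at most $1/(2\theta)+m\le1/\theta$ steps.

Under either rule, a stretch ending with a doubling multiplies $\rho$ by at most 4, including the effect of the doubling. Every other completed stretch halves $\rho$. So there are at most $J$ stretches.

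Once $\rho<\sigma/2$, the iterate is regular. Then $\lambda=\rho$ and no doubling occurs. Lemma 1.1(c) finishes the proof for rule G. The proof of Lemma 1.1(a) applies to rule T, because at a regular point $g_\theta(1)=g(1)+\theta/2\le3/4$, and always $g\le g_\theta$. Since $(1+\theta)^{n/2}<2$, the next $n$ iterates remain regular, and the run ends within $n$ steps.

For integer data, $c$ can be chosen of polynomial length. Then $J=L^{O(1)}$ when $x_0=0$. ∎

**REMARK 5.2** The powers of $m$ above are far worse than those of interior point methods, and we have made no numerical tests. We do not know whether one fixed scaling always makes rule G polynomial from all starting points of full rank. Nor have we proved Theorem 4.0 for exact line search, which lacks the lower bound on $N$ used in Lemma 3.0.

**Bibliography 6.0**

R. Bramley and B. Winnicka. Solving linear inequalities in a least squares sense. SIAM J. Sci. Comput. 17 (1996), 275–286.

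S. Chubanov. A polynomial projection algorithm for linear feasibility problems. Math. Programming 153 (2015), 687–713.

D. Dadush, S. Huiberts, B. Natura and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. Proc. 52nd ACM STOC, 2020.

I. I. Dikin. Iterative solution of problems of linear and quadratic programming. Soviet Math. Dokl. 8 (1967), 674–675.

M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

K. Fukuda and T. Terlaky. On the existence of a short admissible pivot sequence for feasibility and linear optimization problems. Pure Math. Appl. 10 (1999), 431–447.

A. A. Goldstein. How good are global Newton methods? Part 2. Report NPS-53-88-010, Naval Postgraduate School, Monterey, 1988.

S.-P. Han. Least-squares solution of linear inequalities. Report 2141, Mathematics Research Center, University of Wisconsin, 1980.

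C. L. Lawson and R. J. Hanson. Solving Least Squares Problems. Prentice-Hall, 1974.

D.-H. Li and M. Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. 13 (2000), 181–201.

O. L. Mangasarian. A finite Newton method for classification. Optim. Methods Softw. 17 (2002), 913–929.

M. Ç. Pınar. Newton's method for linear inequality systems. European J. Oper. Res. 107 (1998), 710–719.

A. Schrijver. Theory of Linear and Integer Programming. Wiley, 1986.

B. Shea and M. Schmidt. Greedy Newton: Newton's method with exact line search. arXiv:2401.06809, 2024.
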